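# On the complexity of submodular minimization over polyhedral sublattices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and notations

A submodular function can be minimized in polynomial time on the 0-1 hypercube, and also on any sublattice of the hypercube described by implications [8]. Tardella [13] studied the continuous counterpart of this problem. He identified two polynomial cases for a submodular function on a rectangle: the convex quadratic case, and the case where the function is concave in each variable. He closed by proposing to replace the rectangle with a polyhedral sublattice of $\mathbf R^n$.

The results known to us on this question are positive. Convex quadratic programs are polynomial on every polyhedron. Yu and Küçükyavuz [16] extended the concave case to certain forests of order constraints $x_i\le x_j$. F. Bach [2] minimized Lipschitz submodular functions on the unit cube, under order constraints, within an error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. Finding an *integer* point in a polyhedral sublattice is NP-hard [11], but we know of no hardness result for submodular quadratics in continuous variables on these sets.

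We show that the concave case does not extend to polyhedral sublattices unless P = NP, and we determine the finite sets of constraint types to which it does extend.

In section 2 we prove that minimizing $c^Tx-x_1^2$ under bounds and difference constraints is NP-hard. This strengthens the theorem of Pardalos and Vavasis [12] on quadratic programs with one negative eigenvalue, which allows arbitrary linear constraints.

In section 3 we fix a finite set $\Gamma$ of increasing rational affine maps. We allow the constraints $x_j\le\varphi(x_i)$ with $\varphi\in\Gamma$, together with arbitrary finite bounds. Our main result is a dichotomy for submodular quadratics that are concave in each variable: **the problem is polynomial if the maps of $\Gamma$ commute, and NP-hard otherwise.** For example, the constraints $x_j\le x_i+1$ and $x_j\le 2x_i$ are tractable separately and intractable together. For general continuous functions of this kind, given by an oracle, the same boundary holds for deterministic algorithms without any complexity assumption. We also give a set $\Gamma$ for which the problem is strongly NP-hard.

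In section 4 we drop the concavity assumption. We show that minimizing a submodular quadratic is NP-hard already on the simplex $0\le x_1\le\dots\le x_n\le1$.

Our basic construction has several antecedents. Approximating a conic by repeated folding is an idea of [3], used for the parabola in [15]; another polytope with a parabolic projection appears in [1]. Network problems with exponentially many breakpoints go back to Zadeh [17]. Disser and Skutella [7] encoded a number problem by comparing two perturbed copies of such a network, and we borrow that idea.

We now fix the notation. The componentwise minimum and maximum of $x,y\in\mathbf R^n$ are $x\wedge y$ and $x\vee y$. A sublattice is a set closed under both operations. A function $f$ is submodular if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$ in its domain. For a quadratic, this means that the off-diagonal entries of the hessian are nonpositive.

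By a *map* we mean a function $\varphi(t)=\lambda t+\beta$ with $\lambda>0$. All data are rational and written in binary. By a theorem of Veinott [14], the bounded polyhedral sublattices are the sets

$$X=\{x\in\mathbf R^n:\ \ell\le x\le u,\ \ x_j\le\varphi(x_i)\ \text{ for all }(i,j,\varphi)\in E\},\tag{1}$$

where $\ell,u$ are finite and $E$ is a finite list of triples with $i\ne j$. If all the maps in $E$ belong to $\Gamma$, we call $X$ a $\Gamma$-*sublattice*. A *difference constraint* has the form $x_j\le x_i+\beta$. We will often use functions of the type

$$f(x)=c_0+c^Tx-x_1^2 .\tag{2}$$

They are concave and separable, hence submodular.

## 2. Difference constraints and one concave variable

Let $p_1,\dots,p_m$ be positive even integers such that $p_k\ge p_{k+1}+\dots+p_m$ for every $k$. Put $s_k=p_k+\dots+p_m$, and let $P_k$ be the set of subset sums of $p_k,\dots,p_m$, with $P_{m+1}=\{0\}$. By complementing subsets, and by the assumption on $p$, we have

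$$P_k=P_{k+1}\cup(s_k-P_{k+1}),\qquad P_{k+1}\subset[0,s_k/2].\tag{3}$$

Let $D(p)$ be the set of points $(a_0,\dots,a_m,b_0,\dots,b_m)$ such that $a_0=0$, $a_m=b_m$ and, for $k=1,\dots,m$,

$$a_{k-1}\le a_k,\qquad b_k\le b_{k-1},\qquad b_{k-1}\le a_k+s_k/2,\qquad b_k\le a_{k-1}+s_k/2 .\tag{4}$$

Write $d_k=b_k-a_k$ and consider the linear function

$$g_p(a,b)=\sum_{k=1}^m s_k(d_{k-1}-d_k).$$

**Lemma 2.1**

(i) Every point of $D(p)$ has its coordinates in $[0,s_1]$ and satisfies
$$g_p(a,b)-b_0^2\ \ge\ \operatorname{dist}(b_0,P_1)^2/m .$$

(ii) For every $t\in P_1$ there is a point of $D(p)$ with $b_0=t$ and $g_p(a,b)=t^2$.

**Proof**

(i) Put $q_k=d_{k-1}-d_k$ and $r_k=s_k-d_{k-1}-d_k$. Adding the first two inequalities of (4) gives $q_k\ge0$, and adding the last two gives $r_k\ge0$. Moreover,
$$0=a_0\le\dots\le a_m=b_m\le\dots\le b_0=d_0\le s_1-d_1\le s_1 .$$
We have $q_kr_k=s_k(d_{k-1}-d_k)-d_{k-1}^2+d_k^2$. Since $d_m=0$, summing over $k$ yields
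$$g_p(a,b)-b_0^2=\sum_{k=1}^m q_kr_k .\tag{5}$$
From $d_{k-1}=d_k+q_k=s_k-d_k-r_k$ and (3) we obtain
$$\operatorname{dist}(d_{k-1},P_k)\le\operatorname{dist}(d_k,P_{k+1})+\min\{q_k,r_k\}.$$
Hence $\operatorname{dist}(b_0,P_1)\le\sum_k\min\{q_k,r_k\}$. By the Cauchy–Schwarz inequality, the square of this sum is at most $m\sum_kq_kr_k$.

(ii) Start from $(a_0,b_0)=(0,t)$, and suppose that $d_{k-1}\in P_k$.

If $d_{k-1}\in P_{k+1}$, then $d_{k-1}\le s_k/2$, and we take $(a_k,b_k)=(a_{k-1},b_{k-1})$.

Otherwise $s_k-d_{k-1}\in P_{k+1}$, so $d_{k-1}\ge s_k/2$, and we take $(a_k,b_k)=(b_{k-1}-s_k/2,\ a_{k-1}+s_k/2)$.

In both cases (4) holds, $d_k\in P_{k+1}$ and $q_kr_k=0$. In particular $d_m=0$, and the claim follows from (5). ❑

Recall the NP-complete problem SUBSET SUM. Given positive integers $w_1,\dots,w_m$ and $W\le\sum_k w_k$, it asks whether some subset of the $w_k$ has sum $W$.

**Proposition 2.2**

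From an instance of SUBSET SUM one can construct in polynomial time an integer $U$, a nonempty set $X\subset[0,U]^n$ with $n=4m+4$, and a function $f$ of type (2) with integer coefficients, such that:

(i) $X$ is defined by fixing two variables at $0$ and by $O(m)$ difference constraints with integer constants in $[-U,U]$.

(ii) $\min_Xf=0$ if the instance has a solution, and $\min_Xf\ge1/m$ otherwise.

Hence minimizing a function of type (2) under bounds and difference constraints is NP-hard.

**Proof**

After doubling, we may assume that $W$ and the $w_k$ are even. Put
$$B=2+\sum_kw_k,\qquad p_k=2^{m-k}B,\qquad p'_k=p_k+w_k,\qquad U=\sum_kp'_k .$$
Since $p_k-\sum_{j>k}p_j=B$, lemma 2.1 applies to both $p$ and $p'$. Let $P_1$ and $P'_1$ be their sets of subset sums. Define
$$X=\{(a,b,a',b')\in D(p)\times D(p'):\ b'_0=b_0+W\},$$
$$f=\tfrac12\big(g_p(a,b)-b_0^2\big)+\tfrac12\big(g_{p'}(a',b')-(b_0+W)^2\big).$$
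Then (i) holds, and $f$ is of type (2) with $x_1=b_0$. The set $X$ is nonempty, because $0\in D(p)$ and, by convexity, $b'_0$ takes every value in $[0,U]$ on $D(p')$. Lemma 2.1 gives, on $X$,
$$f\ \ge\ \frac{\operatorname{dist}(b_0,P_1)^2+\operatorname{dist}(b_0+W,P'_1)^2}{2m}.\tag{6}$$

Write $w(S)=\sum_{k\in S}w_k$, and similarly for $p$ and $p'$. If $w(S)=W$, then $p'(S)=p(S)+W$, and lemma 2.1(ii) provides a point of $X$ with $f=0$.

Conversely, suppose that $p'(S')=p(S)+W$ for some $S,S'$. Then $W-w(S')=p(S')-p(S)$ is a multiple of $B$ of absolute value less than $B$. Hence $w(S')=W$.

Therefore, if the instance has no solution, $P_1+W$ and $P'_1$ are disjoint sets of even integers. The two distances in (6) then add up to at least $2$, and so $f\ge1/m$. ❑

In the next sections we will enforce difference constraints by penalties, using the following standard error bound. In its statement we put $x_0=0$ and regard bounds as difference constraints involving $x_0$.

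**Lemma 2.3**

Let $X\subset[0,U]^n$ be nonempty and defined by bounds and difference constraints. Let $f$ be of type (2), and put $K=n(\|c\|_1+2U)$. If $x\in\mathbf R^n$ violates no constraint by more than $\delta\ge0$, then
$$f(x)\ge\min_Xf-K\delta-n^2\delta^2 .$$
The last term may be omitted if $0\le x_1\le U$.

**Proof**

Represent $x_j\le x_i+\beta$ by an arc of length $\beta$ from $i$ to $j$, on the nodes $0,\dots,n$. There is no negative cycle, because $X\neq\emptyset$. Let $\rho(i,j)$ be the shortest path distance, and put $y_j=\min_i\,(x_i+\rho(i,j))$.

The vector $y$ satisfies the inequalities of all the arcs. A shortest path can be chosen with at most $n$ arcs, so $x_j-n\delta\le y_j\le x_j$. Hence $x'_j=y_j-y_0$ defines a point $x'\in X$ with $\|x-x'\|_\infty\le n\delta$.

The first claim now follows from
$$f(x)-f(x')=c^T(x-x')-2x'_1(x_1-x'_1)-(x_1-x'_1)^2 .$$
For the second, use $|x_1^2-(x'_1)^2|\le2U|x_1-x'_1|$. ❑

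## 3. Sublattices defined by a given set of maps

We begin with the polynomial case. We confine the variables to a small set of values, in the spirit of the sampling method of [5] for piecewise linear homogeneous functions. We then apply the threshold encoding of [9].

We use the following result [8, chapter 10]. Consider the subsets of a finite set that contain some prescribed elements, avoid some others, and respect a list of implications between elements. A submodular function on this family, given by an evaluation oracle with rational values, can be minimized in oracle polynomial time.

**Proposition 3.1**

Let $\Gamma=\{\varphi_1,\dots,\varphi_k\}$ consist of pairwise commuting maps, and let $X$ be a nonempty $\Gamma$-sublattice as in (1). Let $f$ be continuous, submodular and concave in each variable on $[\ell,u]$. Suppose that $f$ is given by an oracle with rational values at rational points. Then $f$ can be minimized on $X$ in time polynomial in $(2n)^{k+1}$, in the size of (1), and in the size of the oracle's answers.

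**Proof**

If some map of $\Gamma$ has slope different from $1$, then it has a unique fixed point $z$, and every map commuting with it fixes $z$. Hence either all the maps are translations, or all have the form $t\mapsto z+\lambda(t-z)$ with the same $z$.

We recall a known inequality (see [4]). For $v\ge0$, the increment $f(y+v_ie_i)-f(y)$ along the $i$-th unit vector is nonincreasing in $y_i$ by concavity. It is nonincreasing in the other coordinates of $y$ by submodularity. Adding the coordinates of $v$ one at a time, we obtain
$$f(x+v)-f(x)\le f(x)-f(x-v)\quad\text{whenever } v\ge0,\ x\pm v\in[\ell,u].\tag{7}$$

Let $x^*$ be a global minimum point on $X$ with the largest sum of coordinates. Join $i$ and $j$ whenever a constraint $(i,j,\varphi)$ is tight at $x^*$, and let $C$ be a connected component of the resulting graph. We claim that some variable in $C$ is at one of its bounds or, in the second case above, equals $z$.

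Suppose not. Put $v_i=0$ for $i\notin C$. For $i\in C$, put $v_i=1$ in the case of translations and $v_i=|x^*_i-z|$ otherwise. Moving along $v$ keeps every tight constraint tight, so $x^*\pm\varepsilon v\in X$ for small $\varepsilon>0$. By (7), $x^*+\varepsilon v$ is also a minimum point. This contradicts the choice of $x^*$.

Let $V$ consist of $z$, when it is defined, and of all the numbers $\varphi_1^{h_1}\circ\dots\circ\varphi_k^{h_k}(t)$, where $t$ is one of the bounds and the $h_i$ are integers with $|h_i|<n$. Then $|V|\le(2n)^{k+1}$. Following paths of tight constraints and using commutativity, we see that $x^*\in V^n$.

Encode $x\in X\cap V^n$ by the set $\{(i,t):t\in V,\ t\le x_i\}$. This turns $\wedge$ and $\vee$ into intersection and union. The sets obtained are exactly those that obey the following rules:

- They contain $(i,\ell_i)$ and avoid $(i,t)$ for $t>u_i$.
- $(i,t)$ implies $(i,t')$ for $t'<t$.
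- For $(i,j,\varphi)\in E$, $(j,t)$ implies $(i,t')$, where $t'$ is the least element of $V$ with $\varphi(t')\ge t$. If there is no such element, $(j,t)$ is avoided.

The result quoted above completes the proof. ❑

When the maps are part of the input, the exponent must grow linearly with their number under the Exponential Time Hypothesis (ETH). By [10], ETH implies that 3-SAT needs time exponential in the number of clauses. The usual reduction to SUBSET SUM produces linearly many numbers, each with linearly many bits. Hence ETH gives an $\eta>0$ such that SUBSET SUM with at most $m$ numbers of at most $m$ bits cannot be solved in time $O(2^{\eta m})$.

**Proposition 3.2**

Assume ETH. There is an $\alpha>0$ such that, for every sufficiently large $k$, functions of type (2) cannot be minimized in time $O(L^{\alpha k})$ on the sets (1) whose maps are at most $2k$ distinct translations. Here $L$ is the size of the input.

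**Proof**

For the instances just described, proposition 2.2 gives $U\le2^{3m+2}$. Put $N=\lfloor U^{1/k}\rfloor+1$. For each constraint $x_j\le x_i+\beta$, write $|\beta|$ in base $N$. Replace the constraint by a path of at most $kN$ difference constraints whose constants have the form $\pm N^h$, $0\le h<k$, and add up to $\beta$. For $\beta=0$, use the constants $1$ and $-1$. Let the intermediate variables range over $[-U,2U]$.

The minimum is unchanged. For fixed $k$, the size of the new instance and the time needed to write it are at most $2^{3m/k}m^{O(1)}$. Thus $\alpha=\eta/4$ works for all $k\ge1/\alpha$. ❑

We turn to the noncommuting case. The next lemma is the familiar exponential distortion of translations in a Baumslag–Solitar group. We write $\Gamma^{-1}$ for the set of inverses of the maps in $\Gamma$.

**Lemma 3.3**

Let $\Gamma$ be a fixed finite set containing two maps that do not commute. There is a rational $\tau>0$ such that, for every integer $\beta$, the translation by $\beta\tau$ is a composition of $O(\log(2+|\beta|))$ maps of $\Gamma\cup\Gamma^{-1}$. Such a composition can be found in polynomial time.

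**Proof**

The commutator of the two maps has slope $1$ and is not the identity. So either it or its inverse is a translation $T(t)=t+\tau$ with $\tau>0$.

The two maps are not both translations. Hence some $\theta\in\Gamma\cup\Gamma^{-1}$ has slope $r/s$, with integers $r>s>0$. For $\beta>0$ write $\beta=rq+\rho$ with $0\le\rho<r$. Then
$$T^\beta=T^\rho\circ\theta\circ T^{sq}\circ\theta^{-1},\qquad sq\le(s/r)\beta .$$
Each use of this identity costs a bounded number of maps and reduces the exponent by a fixed factor. For negative $\beta$, take inverses. ❑

A map of $\Gamma^{-1}$ yields an inequality in the wrong direction. We correct this by adding its slack to the objective, which preserves the type (2).

**Lemma 3.4**

Let $\Gamma$ and $\tau$ be as in lemma 3.3. Let $X\subset[0,U]^n$ be nonempty and defined by bounds and by difference constraints with integer constants, and let $f$ be of type (2). One can construct in polynomial time a $\Gamma$-sublattice $\tilde X$ and a function $\tilde f$ of type (2) such that:

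(i) For every $x\in X$, the point $\tau x$ extends to a point of $\tilde X$ at which $\tilde f$ equals $\tau^2f(x)$.

(ii) $\min_{\tilde X}\tilde f=\tau^2\min_Xf$.

A constraint with constant $\beta$ gives rise to $O(\log(2+|\beta|))$ new variables.

**Proof**

The function $\hat f(x)=\tau^2f(x/\tau)$ is of type (2). The set $\tau X$ is defined by bounds, which we take within $[0,\tau U]$ and retain, and by constraints $x_j\le T^\beta(x_i)$.

For each such constraint, write $T^\beta=\psi_R\circ\dots\circ\psi_1$ as in lemma 3.3. By composing on the left with $\varphi\circ\varphi^{-1}$ for some $\varphi\in\Gamma$, we may assume that $R\ge2$ and $\psi_R\in\Gamma$. Put $y_0=x_i$ and $y_R=x_j$. For $0<h<R$, introduce a variable $y_h$ ranging over the interval $\psi_h\circ\dots\circ\psi_1([0,\tau U])$. Replace the constraint by the following ones, for $h=1,\dots,R$:
$$y_h\le\psi_h(y_{h-1})\ \text{ if }\psi_h\in\Gamma,\qquad\quad y_{h-1}\le\psi_h^{-1}(y_h)\ \text{ otherwise}.$$
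These constraints define a $\Gamma$-sublattice $\tilde X$.

For a constraint of the second kind, the affine function $y_h-\psi_h(y_{h-1})$ is nonnegative on $\tilde X$. Let $\sigma$ be the sum of all these functions. Let $\kappa\ge1$ bound the slopes in $\Gamma\cup\Gamma^{-1}$, let $\bar R$ be the largest $R$ used, and let $K$ be the constant of lemma 2.3 for $\hat f$ and $\tau X$. Define
$$\tilde f=\hat f+K\kappa^{\bar R}\sigma .$$

A point of $\tau X$ extends to a point of $\tilde X$ with $\sigma=0$, by setting $y_h=\psi_h(y_{h-1})$ for $0<h<R$. This proves (i).

Conversely, at any point of $\tilde X$, induction along the variables $y_h$ gives $x_j\le T^\beta(x_i)+\kappa^{\bar R}\sigma$. Since $x$ satisfies its bounds, lemma 2.3 gives $\hat f(x)\ge\min_{\tau X}\hat f-K\kappa^{\bar R}\sigma$. Together with (i), this proves (ii). All the numbers used have polynomial size. ❑

We can now state the dichotomy.

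**Proposition 3.5**

Fix a finite set $\Gamma$ of maps. Consider the problem of minimizing, on a given $\Gamma$-sublattice (1), a function that is continuous, submodular and concave in each variable on $[\ell,u]$.

(i) If the maps of $\Gamma$ commute pairwise, the problem is solvable in oracle polynomial time. In particular, it is polynomial for quadratic functions.

(ii) Otherwise, it is NP-hard even for functions of type (2). Moreover, a deterministic algorithm that computes the minimum value from an evaluation oracle needs $2^{\Omega(\sqrt n)}$ evaluations in the worst case.

**Proof**

Part (i) is proposition 3.1. The NP-hardness follows from proposition 2.2 and lemma 3.4.

For the last claim, apply lemma 3.4 to $D(p)$ and $g_p-b_0^2$, with $p_k=2^{m-k+1}$. This gives an instance with $n=O(m^2)$ variables. By lemma 2.1 its minimum is $0$, and it is attained at $2^m$ different values of $x_1$.

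Suppose that an algorithm makes fewer than $2^m$ evaluations on this instance. Then one of these values, say $t^*$, is not the first coordinate of any evaluation point. Subtract from $\tilde f$ a smooth function of $x_1$ that is positive at $t^*$, vanishes at the first coordinates of all the evaluation points, and has second derivative between $-2$ and $2$. A small multiple of a polynomial with rational coefficients will do. The new function is separable and concave and gives the same answers, but its minimum is negative. ❑

The reduction above puts large numbers in the bounds and in the objective. With two multiplicatively independent slopes, both can be avoided. Let
$$\Gamma_0=\{\,t,\ \ t+1,\ \ t-1,\ \ 2t,\ \ t/2,\ \ 3t,\ \ t/3\,\}.$$

**Proposition 3.6**

It is NP-hard to decide whether the minimum of $c^Tx-x_1^2$ on a $\Gamma_0$-sublattice is at most $0$, even if $c\in\{0,1,-1\}^n$ and all bounds are integers in $[-1,18]$.

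**Proof**

Since $\Gamma_0=\Gamma_0^{-1}$, equations $y'=\varphi(y)$ with $\varphi\in\Gamma_0$ are available as constraints.

Take $X$ and $f$ from proposition 2.2, and let $N$ be the least integer with $2^N>\max\{U,|c_0|,\|c\|_\infty\}$. Replace $X$ by $2^{-N}X$ and $f(x)$ by $2^{-2N}f(2^Nx)$. The variables that are not fixed at $0$ may now be given the bounds $0$ and $1$. Every constant $\beta$ is a multiple of $2^{-N}$ with $|\beta|<1$.

Define $\mu_0=1$. Put $\mu_h=2\mu_{h-1}$ if this number is less than $3$, and $\mu_h=2\mu_{h-1}/3$ otherwise. Then $1\le\mu_h<3$, and $1/\mu_h$ is an odd multiple of $2^{-h}$. The number $\mu_h$ is a product of factors $2$ and $1/3$ whose partial products lie in $[1,6)$.

Consider a constraint $x_j\le x_i+\beta$. Starting from $\beta$, for $h=N,\dots,1$, subtract $1/\mu_h$ whenever the current number is an odd multiple of $2^{-h}$. This produces a set $H$ such that $\beta-\sum_{h\in H}1/\mu_h$ is an integer.

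We now compute $x_i+\beta$ by a sequence of equations, each defining a new variable. Start from $y=x_i$. For each $h\in H$, perform the following round:

1. Multiply by $\mu_h$, one factor at a time.
2. Add $1$.
3. Undo the multiplications in reverse order. The net effect so far is to add $1/\mu_h$.
4. Subtract $1$ if the total shift from $x_i$ is now at least $1$.

Between rounds the shift lies in $[0,1)$, so $y\in[0,2)$. Every intermediate value therefore lies in $[0,18)$. The final shift is $\beta$ or $\beta+1$, and in the latter case we subtract $1$ once more. We then impose $x_j\le y$. This uses $O(N^2)$ new variables, all with values in $[-1,18]$.

Finally, regard the constant term of the objective as the coefficient of a new variable fixed at $1$. Up to sign, each linear coefficient is a sum of distinct powers $2^{-h}$ with $1\le h\le2N$. Introduce the variables $2^{-h}x_i$ by repeated halving. The linear part of the objective is then a sum of these variables with coefficients in $\{0,1,-1\}$. ❑

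## 4. Submodular quadratics under order constraints

Order constraints correspond to $\Gamma=\{t\}$, so they are harmless for submodular functions that are concave in each variable. We now show that they are not harmless for general submodular quadratics. Let
$$\Delta_N=\{\xi\in\mathbf R^N:\ 0\le\xi_1\le\dots\le\xi_N\le1\}.$$

**Proposition 4.1**

It is NP-hard to decide whether the minimum of a submodular quadratic on $\Delta_N$ is at most $0$. This holds even if the function is strictly convex in each variable and its hessian has at most one negative eigenvalue.

**Proof**

Take $X$ and $f$ from proposition 2.2, and $K$ from lemma 2.3. With the constant $x_0=0$, list the constraints of $X$, including the bounds $0\le x_i\le U$, as
$$x_{j(e)}\le x_{i(e)}+\beta_e,\qquad e=1,\dots,R .$$
Put $M=2n^2+mK^2$ and
$$F(x,y,z)=f(x)+M\sum_{e=1}^R\Big[(y_e-x_{j(e)})^2+(z_e-x_{i(e)}-\beta_e)^2\Big].$$
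The function $F$ is submodular. It is a convex quadratic minus $x_1^2$, so its hessian has at most one negative eigenvalue. Every variable occurs in a square of weight $M>1$, so $F$ is strictly convex in each variable.

Suppose that the SUBSET SUM instance has no solution. Take any $(x,y,z)$ with $y\le z$, and let $\delta\ge0$ be the largest violation of a constraint by $x$. If $\delta>0$, the corresponding index $e$ satisfies
$$(x_{j(e)}-y_e)+(z_e-x_{i(e)}-\beta_e)\ge\delta .$$
Hence the sum of squares is at least $\delta^2/2$, which is also true if $\delta=0$. Lemma 2.3 gives
$$F(x,y,z)\ \ge\ \frac1m-K\delta+\frac{mK^2\delta^2}{2}\ \ge\ \frac1{2m}.\tag{8}$$

Suppose instead that the instance has a solution. Choose $x\in X$ with $f(x)=0$, and put $y_e=x_{j(e)}$ and $z_e=x_{i(e)}+\beta_e$. At this point $y\le z$, $F=0$, and all the coordinates lie in $[-U,2U]$.

It remains to place the variables on a single chain. Arrange them in the $n+R$ blocks
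$$(x_1),\ \dots,\ (x_n),\ (y_1,z_1),\ \dots,\ (y_R,z_R).$$
Replace each variable $v$ of the $h$-th block by
$$\xi=\frac{v+3Uh}{3U(n+R+1)} .$$
This change of variables multiplies the hessian by a positive constant. With $N=n+2R$, every point of $\Delta_N$ corresponds to a point with $y\le z$. So (8) holds on $\Delta_N$ when there is no solution.

The intervals $[3Uh-U,\,3Uh+2U]$, $h=1,\dots,n+R$, follow one another inside $[0,3U(n+R+1)]$. So, when there is a solution, the point with $F=0$ constructed above is mapped into $\Delta_N$. ❑

**Corollary 4.1.1**

For every nonempty $\Gamma$, minimizing a submodular quadratic on a $\Gamma$-sublattice is NP-hard, even if no variable occurs in two constraints of $E$.

**Proof**

Fix $\varphi\in\Gamma$ and substitute $z_e=\varphi(z'_e)$ in $F$. This preserves submodularity. Impose $y_e\le\varphi(z'_e)$ for each $e$, and bound the variables so that the coordinates of $x$, $y$ and $z$ range over $[-U,2U]$. As above, the minimum is at most $0$ if the instance has a solution, and at least $1/(2m)$ otherwise. ❑

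## 5. Final remarks

On a rectangle, the concave case of [13] is easy because each variable can be confined to two values. With a fixed set of commuting maps, polynomially many values suffice. Any two maps that do not commute generate exponentially many translations by short compositions, and section 2 shows that these are enough for hardness.

Our lower bounds concern exact or high precision minimization, since the gaps are exponentially small compared with the range of the objective. They are therefore consistent with the approximation results of [2]. Proposition 4.1 shows that, unless P = NP, the dependence on $1/\varepsilon$ in those results cannot be improved to a polynomial in $\log(1/\varepsilon)$, even for quadratics on a chain.

Corollary 4.1.1 leaves out only $\Gamma=\emptyset$, which is the case of a general submodular quadratic on a rectangle. That problem is studied in [6,18], and our results say nothing about it.

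It would also be interesting to classify the sets $\Gamma$ when all the bounds must lie in a fixed interval. Proposition 3.6 shows that hard sets still exist, but its proof does not cover $\Gamma=\{t+1,\,2t\}$.

---

[1] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "*An unconditional lower bound for the active-set method in almost-linear programming*", arXiv:2507.16648.

[2] F. Bach, "*Efficient algorithms for non-convex isotonic regression through submodular optimization*", Advances in Neural Information Processing Systems 31 (2018).

[3] A. Ben-Tal and A. Nemirovski, "*On polyhedral approximations of the second-order cone*", Mathematics of Operations Research 26 (2001) 193-205.

[4] A.A. Bian, B. Mirzasoleiman, J.M. Buhmann and A. Krause, "*Guaranteed non-convex optimization: submodular maximization over continuous domains*", Proceedings of AISTATS (2017).

[5] M. Bodirsky, M. Mamino and C. Viola, "*Submodular functions and valued constraint satisfaction problems over infinite domains*", Proceedings of Computer Science Logic (2018).

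[6] S. Burer, K. Natarajan and R. Willemsen, "*On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems*", arXiv:2504.03996.

[7] Y. Disser and M. Skutella, "*The simplex algorithm is NP-mighty*", ACM Transactions on Algorithms 15 (2019).

[8] M. Grötschel, L. Lovász and A. Schrijver, "*Geometric algorithms and combinatorial optimization*" (Springer-Verlag, Berlin, 1988).

[9] D.S. Hochbaum and J. Naor, "*Simple and fast algorithms for linear and integer programs with two variables per inequality*", SIAM Journal on Computing 23 (1994) 1179-1192.

[10] R. Impagliazzo, R. Paturi and F. Zane, "*Which problems have strongly exponential complexity?*", Journal of Computer and System Sciences 63 (2001) 512-530.

[11] J.C. Lagarias, "*The computational complexity of simultaneous Diophantine approximation problems*", SIAM Journal on Computing 14 (1985) 196-209.

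[12] P.M. Pardalos and S.A. Vavasis, "*Quadratic programming with one negative eigenvalue is NP-hard*", Journal of Global Optimization 1 (1991) 15-22.

[13] F. Tardella, "*On submodularity in continuous optimization*", Nota interna B4-57, Istituto di Elaborazione della Informazione, CNR (Pisa, 1990).

[14] A.F. Veinott, Jr., "*Representation of general and polyhedral subsemilattices and sublattices of product spaces*", Linear Algebra and its Applications 114/115 (1989) 681-704.

[15] D. Yarotsky, "*Error bounds for approximations with deep ReLU networks*", Neural Networks 94 (2017) 103-114.

[16] Q. Yu and S. Küçükyavuz, "*On constrained mixed-integer DR-submodular minimization*", arXiv:2211.07726.

[17] N. Zadeh, "*A bad network problem for the simplex method and other minimum cost flow algorithms*", Mathematical Programming 5 (1973) 255-266.

[18] J. Zhang and G. Wang, "*On the Ω(n) SDP relaxation gap for submodular box-constrained quadratic programming*", arXiv:2609.03617.
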